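# Lipschitz Canonical Forms and Bi-Lipschitz Invariants for Point Clouds in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete point-cloud networks distinguish any two clouds that are not related by a permutation and a rigid motion. However, for $n$ points in $\mathbb R^d$ their cost grows like $n^{\Theta(d)}$, and they may assign almost equal features to clouds that are far apart. We remove both limitations. For every fixed $d$, we construct a random map on point clouds that is invariant, is Lipschitz with a polynomial constant, and runs in near-linear time. On any given input it returns, with high probability, an exactly congruent copy of that input. We then show that a fixed list of $\tilde O(n)$ such maps has a correct majority on every input, and that $\Omega(n)$ maps are necessary. This yields a bi-Lipschitz embedding of all point clouds, modulo permutations and rigid motions, with polynomial distortion, $\tilde O(n)$ features and running time $\tilde O(n^2)$.

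## 1 Introduction

Molecules, particle systems and shapes are commonly represented as clouds of $n$ points in $\mathbb R^d$, defined up to permutation and rigid motion. An invariant model is *complete* if it separates all clouds that are not related by these symmetries. Hordan, Amir, Gortler and Dym (2024) showed that a continuous model can be complete at cost $O(n^{d+1}\log n)$. They identified this cost as an obstacle even for $d=3$.

There is a second obstacle. A Lipschitz readout can exploit a separation only if the separation is large enough. The quantitative form of completeness is the *bi-Lipschitz* property: distances between features should be comparable to distances between optimally aligned clouds. Completeness does not imply this. Sverdlov, Rosen and Dym (2025) showed that distance-based message passing is not bi-Lipschitz even in the plane, where it is complete.

The ideal invariant would be a fast Lipschitz *canonical form*, which returns a congruent copy of its input in a standard pose and order. Such a map would be bi-Lipschitz automatically. Unfortunately, continuous canonical forms do not exist (Dym, Lawrence and Siegel 2024). This leaves two questions.

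**Question 1.** How close can a fast Lipschitz invariant come to being a canonical form?

**Question 2.** Is there a bi-Lipschitz invariant with polynomial distortion whose running time has an exponent independent of $d$?

Our main results hold for every fixed $d$, with or without reflections:

1. We construct a random Lipschitz invariant, computable in time $\tilde O(n)$, that is an exact canonical form at any given cloud with high probability (Theorem 2.2). The cloud may be symmetric or degenerate.
2. We show that $\tilde O(n)$ fixed realizations suffice for three quarters of them to be exact at every cloud (Theorem 5.1). For $d\ge2$, this number is optimal up to logarithmic factors (Proposition 2.4).
3. We obtain a single map with $\tilde O(n)$ features, computable in time $\tilde O(n^2)$, that is bi-Lipschitz on all clouds with polynomial distortion (Theorem 5.1).

**Scope.** The constants and the exponent of the distortion depend on $d$, and we do not optimize them. Our maps are algorithms with randomly drawn parameters. They are not message-passing networks, and we report no experiments.

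### Related Work

**Complete models.** Delle Rose et al. (2023) proved that the $(d-1)$-WL test is complete in $\mathbb R^d$. For $d=3$, Dym, Amir, Dang and Morris (2026) gave a complete message-passing network. To separate all clouds simultaneously it uses $\Theta(n)$ heads of quadratic cost. Neither work gives a lower Lipschitz bound.

**Stable invariants.** The invariants of Widdowson and Kurlin (2023) are complete and upper Lipschitz. For permutations alone, bi-Lipschitz invariants come from sorting (Balan, Haghani and Singh 2022) and max filtering (Cahill et al. 2022). The closest work to ours is that of Sverdlov, Rosen and Dym (2025). They obtain bi-Lipschitz models for the joint group when $d=2$, and under additional assumptions when $d\ge3$.

**Canonicalization.** Weighted frames (Pozdnyakov and Ceriotti 2023; Dym, Lawrence and Siegel 2024) restore continuity by averaging over many poses. The canonical form of Sanchez et al. (2026) is locally Lipschitz almost everywhere.

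**Congruence testing.** Exact congruence can be tested in time $O(n^{\lceil d/3\rceil}\log n)$ (Brass and Knauer 2000), and in time $O(n\log n)$ for $d\le4$ (Kim and Rote 2016). These algorithms are discontinuous. We borrow pruning and closest-pair graphs from this literature. From Kim and Rote we also take the use of closest pairs of subspaces and the reduction to translations of a torus.

Two other ideas have older sources. Random thresholds combined with cutoffs are familiar from metric embeddings (Rao 1999). Our use of elements near the identity is modeled on the classical proof of Jordan's theorem on finite linear groups.

### Mathematical Notation

Throughout, $d$ is fixed and $n\ge2$. The group $\mathcal G$ is either $O(d)\times S_n$ or $SO(d)\times S_n$, acting on the columns of $X\in\mathbb R^{d\times n}$. Translations are removed by centering. We write $\|\cdot\|$ for the Frobenius norm. The *Procrustes matching distance* is
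$$\operatorname{dist}(X,Y)=\min_{g\in\mathcal G}\|X-gY\|.$$

Constants in $O(\cdot)$ may depend on $d$. The notation $\tilde O(\cdot)$ also hides a power of $\log n$ whose exponent is absolute. For an error probability $0<\varepsilon\le1/2$, we write $\mathrm{poly}$ for a bound of the form $(n/\varepsilon)^{O(1)}$.

Running times refer to the real RAM used by Kim and Rote. Arithmetic, trigonometric functions and their inverses, and algebraic computations of constant size all have unit cost.

## 2 Lipschitz Canonicalizers

**Definition 2.1.** A *canonicalizer with error $\varepsilon$* for a group acting on $\mathbb R^{d\times n}$ is a random map $\Psi:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ with two properties.

1. Every realization is invariant and $\mathrm{poly}$-Lipschitz on the whole space.
2. For every $X$, with probability at least $1-\varepsilon$, the cloud $\Psi(X)$ lies in the orbit of $X$. We then say that $\Psi$ is *exact* at $X$.

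We call the random numbers used by $\Psi$ its *seed*, and we call a realization a *head*.

**Theorem 2.2.** *For every $\varepsilon$, the group $\mathcal G$ has a canonicalizer with error $\varepsilon$ that is computable in time $\tilde O(n)$.*

In particular, for each pair $X,Y$,
$$\operatorname{dist}(X,Y)\le\|\Psi(X)-\Psi(Y)\|\le \mathrm{poly}\cdot\operatorname{dist}(X,Y).$$
The upper bound always holds, and the lower bound holds with probability at least $1-2\varepsilon$.

We treat permutations first, then finite rotation groups, and finally $\mathcal G$.

### Canonicalizing Permutations

Let $\xi$ be uniform in $[0,1]^d$ and let $\gamma=\varepsilon/n^2$. Define row $c$ of $\operatorname{Sort}(X)$ to be
$$\gamma^{-1}\big(\operatorname{sort}((\xi+\gamma e_c)^TX)-\operatorname{sort}(\xi^TX)\big).$$

**Lemma 2.3.** *$\operatorname{Sort}$ is a canonicalizer for $S_n$. With probability at least $1-\varepsilon$, it returns a reordering of $X$ in which equal columns are consecutive.*

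*Proof.* Sorting is invariant and $1$-Lipschitz, which gives the first property. For $u\neq0$ we have $\Pr[|\xi\cdot u|\le\gamma\|u\|_\infty]\le2\gamma$. So with probability at least $1-\varepsilon$, no nonzero difference $u=x_i-x_j$ satisfies this inequality. In that case $\xi$ takes distinct values on distinct columns, and the order it defines is also a sorted order for every $\xi+\gamma e_c$. The formula returns the columns in this order. ∎

We also use this formula with $\max$ in place of $\operatorname{sort}$, on a nonempty list of $O(1)$ vectors in $\mathbb R^{dn}$. We call the resulting map $\operatorname{Pick}$. It takes time $O(n)$, depends only on the set of vectors, and is $\mathrm{poly}$-Lipschitz in the Hausdorff metric. By the same proof, it returns one of the vectors with probability at least $1-\varepsilon$.

### Is One Head Enough?

No single head is exact everywhere. The following is an instance of the standard cup-product bound for the Schwarz genus.

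**Proposition 2.4.** *Let $d\ge2$. Suppose that $\Psi_1,\dots,\Psi_H$ are continuous $\mathcal G$-invariant maps, and that at every cloud at least one of them is exact. Then $H\ge\lfloor n/2\rfloor$.*

*Proof.* Put $k=\lfloor n/2\rfloor-1$ and identify a coordinate plane with $\mathbb C$. Consider the clouds consisting of $1$, $2i$, the points $10j\pm z_j$ with $|z_j|=1$ for $1\le j\le k$, and the origin if $n$ is odd. As unordered sets, they form a torus $T=(S^1/\pm1)^k$.

An orthogonal symmetry of such a cloud fixes $1$ and $2i$, and hence fixes all its points. Thus, on the closed set $E_h\subseteq T$ where $\Psi_h$ is exact, $\Psi_h$ induces a unique ordering of the points. By uniqueness and compactness of $\mathcal G$, this ordering varies continuously. It therefore selects a continuous sign for each $z_j$.

Let $w_j\in H^1(T;\mathbb Z_2)$ be the class of the $j$-th double cover. We have shown that $w_j$ vanishes on each $E_h$ in Čech cohomology. If $H\le k$, it follows that $w_1\cdots w_H$ vanishes on $\bigcup_hE_h=T$. But this product is nonzero on a torus. ∎

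## 3 Finite Rotation Groups Can Be Canonicalized

Choose disjoint pairs $(\ell,\ell+1)$ of rows, and an integer $4\le m_\ell\le8n$ for each pair. Put $m_\ell=1$ for all other indices. The *block group* $A=\prod_{\ell=1}^d\mathbb Z_{m_\ell}$ acts on $\mathbb R^d$ by rotating each pair through multiples of $2\pi/m_\ell$. It can have about $n^{d/2}$ elements, so we cannot enumerate it.

**Theorem 3.1.** *For every block group $A$ there is a canonicalizer $\Psi_A$ for $A\times S_n$, with error $\varepsilon$ and running time $\tilde O(n)$. The same seed serves all $A$, and for every seed the following hold.*

*(a) If $A=A'\times A''$ is a product of block groups and $A''$ rotates only rows in which $X$ vanishes, then $\Psi_A(X)=\Psi_{A'}(X)$.*

*(b) The map $\Psi_A$ is piecewise linear. The piece is determined in $O(\log^2n)$ rounds. Each round tests the signs of $n^{O(1)}$ linear forms in $X$, chosen according to the earlier outcomes.*

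*Proof idea.* We maintain a coset of a subgroup $\Lambda\le A$, whose elements are the candidate poses. We find the scale at which $X$ stops looking $\Lambda$-symmetric, and use the asymmetry at that scale to pass to a smaller coset. This happens $O(\log n)$ times. Each choice is discontinuous, but its effect on the output is only polynomially larger than its own scale. We can therefore fade it out near its discontinuities at polynomial cost. The full proof is in Appendix A.1.

## 4 All Point Clouds Can Be Canonicalized

We next reduce the orthogonal group to a bounded number of cosets of block groups. A real or complex cloud $Z$ is *isotropic* if $ZZ^*=I$. A *chart* on $\mathbb R^k$ is a block group $A$ in dimension $k$ together with a coset $AR\subseteq O(k)$. We denote it by $(A,R)$.

**Theorem 4.1.** *There are $L=n^{O(1)}$, with $L\ge8$, and a randomized $\tilde O(n)$-time algorithm with the following properties. To each isotropic $Z\in\mathbb R^{k\times n}$, $k\le d$, it assigns a margin $\mu(Z)\ge0$. If $\mu(Z)>0$, it also assigns a list of $O(1)$ charts, among which both signs of $\det R$ occur.*

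*(a) For every seed, permuting the points and applying $g\in O(k)$ preserves $\mu$. Up to order, it replaces each chart $(A,R)$ by $(A,Rg^{-1})$.*

*(b) For every seed, $\mu$ is $L$-Lipschitz. If $\|Z-Z'\|<\mu(Z)/L$, the two lists can be matched so that matched charts have the same group and have representatives within $L\|Z-Z'\|$.*

*(c) For all $Z$ and $0<\eta<1$, we have $\Pr[\mu(Z)<\eta/L]\le\eta$.*

*Proof idea.* Each point spans a line. If a family of subspaces is large, two of its members are close, and each supplies a new direction to the other. We thus obtain either a bounded family of subspaces or $O(n)$ full frames. If many frames all look alike locally, they are approximately preserved by an element near the identity. An invariant subspace of this element can have only boundedly many images. The full proof is in Appendix A.2.

*Proof of Theorem 2.2.*

**Construction.** Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the square roots of the eigenvalues of $XX^T$. Draw $t$ uniformly from $[1/4,1/2]$. For each $k<d$ with $\sigma_k>0$, cut the list after $k$ if $\sigma_{k+1}/\sigma_k<t$. This divides the indices into intervals, which we call *bands*. The zero singular values, if there are any, form the *null band*.

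For a non-null band $b$, let $P_b$ be the projector onto its left singular subspace. Let $Z_b$ be obtained from $P_bX$ by replacing its nonzero singular values by $1$. This cloud is isotropic in the range of $P_b$, and we apply Theorem 4.1 to it there. By (a), the choice of orthonormal basis for the range is irrelevant.

Let $\mu_b$ be the minimum of $\mu(Z_b)$ and the numbers $|\sigma_{k+1}/\sigma_k-t|$ for which $k$ or $k+1$ lies in $b$. Put
$$\chi_b=\min(1,M\mu_b),\qquad M=4dL/\varepsilon,$$
and put $\chi_b=0$ for the null band. Call a band *active* if $\chi_b>0$. For an inactive band, use as charts two arbitrary orthonormal bases of opposite orientation, with the trivial group.

Consider all choices $c$ of one chart $(A_b,R_b)$ for each band, viewing $R_b$ as a $|b|\times d$ matrix. Stacking the $R_b$ gives $R\in O(d)$. If reflections are not allowed, keep only the choices with $\det R=1$. Let $A_c=\prod_bA_b$, and let $Y_c$ be the stack of the matrices $\chi_bR_bX$. Define
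$$\Psi(X)=\operatorname{Pick}\{\Psi_{A_c}(Y_c)\}_c. \tag{1}$$
There are $O(1)$ choices, so the running time is $\tilde O(n)$. The set in (1) does not depend on the coset representatives, and it is $\mathcal G$-invariant by Theorem 4.1(a).

**Exactness.** By Theorem 4.1(c) and the choice of $M$, all non-null bands have $\chi_b=1$ with probability at least $1-\varepsilon/2$. In that case $Y_c=RX$ for every $c$. We run $\Psi_A$ and $\operatorname{Pick}$ with independent seeds, and with errors summing to at most $\varepsilon/2$.

**Lipschitz bound.** Fix the seed and $X$. We show that $\|\Psi(X')-\Psi(X)\|\le\mathrm{poly}\cdot\Delta$ whenever $\Delta=\|X'-X\|$ is sufficiently small. A uniform pointwise bound of this kind implies the global bound, by restricting to segments.

The singular values in a non-null band agree up to a constant factor, and we write $\sigma_b$ for the largest. They differ from those outside the band by a factor of at least $2$. Recall that applying an odd $\lambda$-Lipschitz function to singular values is $\lambda$-Lipschitz in the Frobenius norm. Hence, for a band common to $X$ and $X'$, the matrix $P_bX$ moves by $O(\Delta)$. Likewise, $Z_b$ and $P_b=Z_bZ_b^T$ move by $O(\Delta/\sigma_b)$.

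Every active band of $X$ is an active band of $X'$. By Theorem 4.1(b), $\chi_b$ and $R_b$ move by at most $\mathrm{poly}\cdot\Delta/\sigma_b$. Since $\|P_bX\|=O(\sigma_b)$, the rows $\chi_bR_bX=\chi_bR_b(P_bX)$ move by at most $\mathrm{poly}\cdot\Delta$.

Any other band $b'$ of $X'$ falls into one of three cases.

- Its indices lie in the null band of $X$. Then $\sigma_{b'}\le\Delta$.
- A ratio entering $\mu_{b'}$ equals $t$ at $X$. Then $\mu_{b'}=O(\Delta/\sigma_{b'})$.
- It is also a band of $X$, and its chart margin vanishes at $X$. Then $\mu_{b'}=O(L\Delta/\sigma_{b'})$.

In each case its rows have norm at most $\mathrm{poly}\cdot\Delta$ at $X'$, and the same rows are zero at $X$.

We can therefore match every choice $c'$ for $X'$ to a choice $c$ for $X$, and conversely, so that the charts correspond on the active bands of $X$ and $\|Y_{c'}-Y_c\|\le\mathrm{poly}\cdot\Delta$. The determinant condition can be respected. If all bands are active, matched choices have the same determinant. Otherwise, we choose the orientation of one remaining band to fix the sign.

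Theorem 3.1(a) gives $\Psi_{A_{c'}}(Y_c)=\Psi_{A_c}(Y_c)$. So the two sets in (1) are at Hausdorff distance at most $\mathrm{poly}\cdot\Delta$, and the Lipschitz bound for $\operatorname{Pick}$ completes the proof. ∎

## 5 Bi-Lipschitz Separating Invariants

We now pass from guarantees for each input to guarantees for all inputs at once. This step plays the role that the dimension count of Dym and Gortler (2024) plays for separation.

**Theorem 5.1.** *For some $H=O(n\log^4n)$ there are heads $\Psi_1,\dots,\Psi_H$ and matrices $W_1,\dots,W_H\in[0,1]^{d\times n}$ with the following properties.*

*(a) At every $X$, at least $3H/4$ heads are exact.*

*(b) The map $F(X)=(\langle W_h,\Psi_h(X)\rangle)_{h=1}^H$ is computable in time $\tilde O(n^2)$, and for all $X,Y$,*
$$\frac{\operatorname{dist}(X,Y)}{100\sqrt{dn}}\le\|F(X)-F(Y)\|\le n^{O(1)}\operatorname{dist}(X,Y).$$

*The random choice described in the proof has these properties with probability at least $0.9$.*

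*Proof.* Take $\varepsilon=1/(400d^2)$. Split the seed of $\Psi$ into an *outer* part, used for the bands and charts, and an *inner* part, used for $\Psi_A$ and $\operatorname{Pick}$.

**Outer seeds.** Draw $N=Cn\log n$ outer seeds, where $C$ is a large constant. The isotropic clouds of dimension at most $d$ have a $1/(ML)$-net of size $e^{O(n\log n)}$. At each net point, $\Pr[\mu<2/M]\le\varepsilon$.

By Hoeffding's inequality and the Lipschitz bound on $\mu$, with probability at least $0.99$ every isotropic cloud has $\mu\ge1/M$ for all but $2\varepsilon N$ of the seeds. The same argument applies to $|r-t|$, simultaneously for all $r\in[0,1]$. A cloud has at most $d$ ratios and $d^2$ possible bands. So for every $X$, all but $N/100$ of the seeds give $\chi_b=1$ on all non-null bands. Fix such outer seeds.

**Inner seeds.** A *sample* consists of a uniform index $i\in[N]$, an inner seed, and a uniform $W\in[0,1]^{d\times n}$. We draw $H$ independent samples. Each one defines a head and a matrix.

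A *scenario* consists of two clouds $X,Y$, a set of at most $N/50$ bad indices, and, for every other index, one list for $X$ and one for $Y$. Each list is nonempty and contains $O(1)$ arbitrary charts $(A,R)$ on $\mathbb R^d$. A sample *fails* in the scenario if any of the following occurs.

- Its index is bad.
- The output $\operatorname{Pick}\{\Psi_A(RX)\}$, taken over the list for its index, is not a reordering of $aRX$ for any listed $(A,R)$ and $a\in A$.
- The same happens for $Y$.
- The difference $D$ of the two outputs satisfies $|\langle W,D\rangle|<\|D\|_\infty/100$.

In each scenario, the failure probability is at most $1/50+\varepsilon+1/50<1/8$.

We count the possible failure patterns of $2H$ fixed samples. A scenario has $n^{O(N)}$ possible discrete parts and $O(N)$ real parameters. Fix the discrete part. By Theorem 3.1(b), the outputs are determined by $O(\log^2n)$ rounds of sign tests on linear forms in the matrices $RX$ and $RY$. Since $|A|=n^{O(1)}$, a further $O(1)$ rounds decide failure.

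In total, each round tests $Hn^{O(1)}$ quadratic polynomials in the parameters. By Warren's bound (1968), $s$ quadratic polynomials in $p$ variables have at most $(O(s))^p$ sign patterns. Multiplying over the rounds, the number of failure patterns is at most
$$B=(Hn)^{O(N\log^2n)}.$$

The inequality of Vapnik and Chervonenkis (1971) now applies. Except with probability at most $4Be^{-H/512}$, the empirical failure rate is within $1/8$ of its expectation in every scenario. For a suitable $H=O(n\log^4n)$, this probability is below $0.01$.

Given $X$ and $Y$, use the scenario formed by their actual charts. Declare an index bad if some non-null band of either cloud has $\chi_b<1$. At least $3H/4$ samples do not fail. Their heads are exact at both clouds, which proves (a). For each of them,
$$\operatorname{dist}(X,Y)\le\|D\|\le100\sqrt{dn}\,|\langle W,D\rangle|.$$
This is the lower bound in (b). The upper bound and the running time follow from Theorem 2.2. ∎

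Part (a) makes any model invariant while preserving its continuity and its accuracy.

**Corollary 5.2.** *For any $\varphi:\mathbb R^{d\times n}\to\mathbb R$, the function $\bar\varphi(X)=\operatorname{median}_h\varphi(\Psi_h(X))$ is invariant. If $\varphi$ is $\lambda$-Lipschitz, then $\bar\varphi$ is $\lambda n^{O(1)}$-Lipschitz. If $f$ is invariant and $|\varphi-f|\le\eta$ on an invariant set, then $|\bar\varphi-f|\le\eta$ on that set.*

*Proof.* The heads are invariant, and the median is $1$-Lipschitz in the maximum norm. For the last claim, more than half of the values $\varphi(\Psi_h(X))$ lie within $\eta$ of $f(X)$. ∎

### Future Work

By Proposition 2.4, a list of continuous maps that always contains an exact canonical form has quadratic output size. This does not exclude a different kind of invariant that is bi-Lipschitz on all pairs and runs in near-linear time. We also do not know whether the exponent of the distortion can be made independent of $d$ at our running time.

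## Appendix A: Proofs

Suppose that the elements of a finite set carry discrete labels, not all equal. To *prune* the set is to keep only the elements with the rarest label, breaking ties lexicographically. The result is nonempty and at most half as large.

### A.1 Proof of Theorem 3.1

We work with clouds of $\nu$ points, where $\nu=1$ or $\nu=n$. A cloud is *$\Lambda$-symmetric* if its multiset of columns is $\Lambda$-invariant.

We write $A$ additively and order it lexicographically, using the residues $0,\dots,m_\ell-1$. Subgroups are stored as integer lattices in Hermite normal form. The dimension is bounded, so sums, intersections, projections, preimages, orders and least elements of cosets can be computed in time $\tilde O(1)$.

**Patterns.** In the plane of each pair of rows, take the $m_\ell$ unit vectors at angles $2\pi j/m_\ell$. For each unpaired row, take $\pm e_\ell$. Call these vectors *rays*. The group $A$ permutes them.

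Every $x\in\mathbb R^d$ is uniquely a nonnegative combination $\sum_\omega\alpha_\omega(x)\,\omega$ that uses at most two adjacent rays in each pair and at most one ray in each unpaired row. The functions $\alpha_\omega$ are continuous, piecewise linear and $O(n)$-Lipschitz.

Sort all the values $\alpha_\omega(x_i)$. At most $d\nu$ of them are nonzero, and the least is zero. Call the consecutive differences *gaps*. For $\theta\ge0$, cut the list at the gaps larger than $\theta$, and color the resulting classes $0,1,2,\dots$ in increasing order. Each point now has a sparse vector of colors, indexed by the rays. The multiset of these vectors is the *$\theta$-pattern* of $X$.

For $\Lambda\le A$, let $\rho_\Lambda(X)$ be the least $\theta$ for which the $\theta$-pattern is $\Lambda$-invariant.

**Lemma A.1.** *The function $\rho_\Lambda$ is $A\times S_\nu$-invariant, $O(n)$-Lipschitz, and computable in time $\tilde O(\nu)$. There is a $\Lambda$-symmetric cloud within $n^{O(1)}\rho_\Lambda(X)$ of $X$.*

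*Proof.* Invariance holds because $A$ is abelian.

Merging colors preserves $\Lambda$-invariance of a pattern. If every value moves by at most $\eta$, then entries in one $\theta$-class before the move lie in one $(\theta+2\eta)$-class after it. So $\rho_\Lambda$ changes by at most $2\eta$.

At $\theta=\rho_\Lambda(X)$, replace each value by the least value in its class. This changes it by at most $d\nu\theta$ and produces a $\Lambda$-symmetric cloud.

Finally, $\rho_\Lambda(X)$ is zero or a gap, so it can be found by binary search. To test a pattern, describe each color vector by its *type* and its *position*. The type lists, row by row, the nonzero colors of each pair in counterclockwise order (padded by zeros) and the signed color of each unpaired row. Let $I$ be the set of pairs on which the vector is nonzero. The position is the element of $A_I=\prod_{\ell\in I}\mathbb Z_{m_\ell}$ that records the first ray of nonzero color in each such pair.

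The group $A$ preserves types and translates positions. We can thus group the vectors into $\Lambda$-orbits and check that every orbit that occurs is complete, with constant multiplicity. ∎

**Lemma A.2.** *Given a coset $C$ of $\Lambda$ and a pattern that is not $\Lambda$-invariant, one can compute in time $\tilde O(\nu)$ a coset $C'\subset C$ of a proper subgroup of $\Lambda$. If the pattern is moved by $a\in A$ and $C$ is replaced by $C-a$, then $C'$ is replaced by $C'-a$.*

*Proof.* Take the color vectors whose multiplicity exceeds the minimum multiplicity in their $\Lambda$-orbit, and keep those of the least type. Their positions form a nonempty set $S\subseteq A_I$ that contains no full $\Lambda$-orbit.

For $p\in S$ and $\ell\in I$, let $v_\ell(p)$ be the least element of $S-p$ whose first nonzero coordinate is the $\ell$-th. Put $v_\ell(p)=0$ if there is none. After sorting $S$, each $v_\ell(p)$ is found by $O(1)$ binary searches. Prune by the labels $(v_\ell(p))_\ell$, and repeat until the labels are constant. Call the resulting set $K$.

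We claim that $K$ is a coset. It satisfies $K+v_\ell=K$ for every $\ell$. Suppose that $p,q\in K$ agree before coordinate $\ell$. Repeatedly adding $v_\ell$ to $p$ runs cyclically through all the $\ell$-th coordinates that occur with this prefix, and so reaches $q_\ell$. By induction on $\ell$, the group generated by the $v_\ell$ is transitive on $K$. This proves the claim.

Let $q$ be the least element of $C+K\subseteq A_I$, and put
$$C'=\{a\in C:q\in a+K\}.$$
This is a coset of the stabilizer of $K$ in $\Lambda$. The stabilizer is proper because $K$ contains no full orbit. Moving the pattern by $a$ replaces $K$ by $K+a$, which gives the last assertion. ∎

A *symmetrizer* for $\Lambda$ is a random map $\operatorname{Sym}_\Lambda$ on $\mathbb R^{d\times\nu}$ with two properties. Every realization is $\Lambda\times S_\nu$-invariant and $\mathrm{poly}$-Lipschitz. On each $\Lambda$-symmetric cloud, it returns a reordering of that cloud with probability at least $1-\varepsilon$.

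**Lemma A.3.** *Suppose that every subgroup of $A$ has symmetrizers on $\nu$ points, for every error, with running time $\tilde O(\nu)$. Then for every $\Gamma\le A$, the group $\Gamma\times S_\nu$ has a canonicalizer with running time $\tilde O(\nu)$.*

*Proof.* Start with $C_0=\Lambda_0=\Gamma$ and $\mu_{-1}=\infty$. In iteration $j$, put
$$T_j=\operatorname{Sort}(\operatorname{Sym}_{\Lambda_j}(aX))\quad(a\in C_j),\qquad\rho_j=\rho_{\Lambda_j}(X).$$
The matrix $T_j$ does not depend on $a$. We use the same realization of this outer $\operatorname{Sort}$ for every $j$.

If $\rho_j=0$, set $J=j$ and stop. Otherwise let $\theta_j=u_j\rho_j$, where $u_j$ is a fresh uniform number in $[1/4,1/2]$, and put
$$\mu_j=\min\Big(\mu_{j-1},\ \theta_j,\ \min_{\text{gaps }g}|g-\theta_j|\Big).$$
The $\theta_j$-pattern is not $\Lambda_j$-invariant. So Lemma A.2 gives a coset $C_{j+1}\subset C_j$ of a proper subgroup $\Lambda_{j+1}$. Hence $J\le\log_2|A|=O(\log n)$.

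The output is
$$T_0+\sum_{j<J}\operatorname{clip}_{M'\mu_j}(T_{j+1}-T_j), \tag{2}$$
where $\operatorname{clip}_s$ truncates every entry to $[-s,s]$, and $M'=\mathrm{poly}$ is chosen below. Moving $X$ by $a\in\Gamma$ replaces each $C_j$ by $C_j-a$, and permuting the points changes nothing. So (2) is invariant.

**Lipschitz bound.** Compare the runs on $X$ and $X'$, and put $\Delta=\|X-X'\|$. Let $j$ be the first iteration in which one run stops, or in which the runs color some entry differently. The cosets $C_0,\dots,C_j$ agree. Hence $T_0$ and the summands of index less than $j$ differ by at most $\mathrm{poly}\cdot\Delta$. Also, the values $\alpha_\omega(x_i)$ and the number $\rho_j$ differ by at most $\eta=O(n\Delta)$.

If only one run stops, the other has $\mu_j\le\rho_j\le\eta$. If the colorings differ, then each run has a gap within $3\eta$ of its threshold, since otherwise its classes and their order would persist in the other run. So both runs have $\mu_j\le3\eta$. The $\mu_i$ are nonincreasing, so in either case all remaining summands have norm at most $\mathrm{poly}\cdot\Delta$.

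**Exactness.** The $\rho_j$ are nonincreasing, and there are $O(\nu)$ distinct gaps. By a union bound over the $u_j$, with probability at least $1-\varepsilon/2$ we have $\mu_j\ge\rho_j/\mathrm{poly}$ for every $j<J$.

Condition on such $u_j$. They determine all the cosets. Fix $a\in C_J$, which belongs to every $C_j$. By Lemma A.1 there are $\Lambda_j$-symmetric clouds $\hat X_j$ within $n^{O(1)}\rho_j$ of $aX$. Take the errors of the subroutines to be a sufficiently small multiple of $\varepsilon/\log n$. Then, with probability at least $1-\varepsilon/2$, every $\operatorname{Sym}_{\Lambda_j}$ reorders $\hat X_j$ and $\operatorname{Sort}$ is exact at $aX$.

On this event $\operatorname{Sort}(\operatorname{Sym}_{\Lambda_j}(\hat X_j))=\operatorname{Sort}(\hat X_j)$, so the Lipschitz bounds give
$$\|T_j-\operatorname{Sort}(aX)\|\le\mathrm{poly}\cdot\rho_j\qquad(j\le J).$$
Thus $\|T_{j+1}-T_j\|\le M'\mu_j$ for a suitable $M'=\mathrm{poly}$. No clipping occurs, and (2) equals $T_J=\operatorname{Sort}(aX)$. ∎

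*Proof of Theorem 3.1.* We apply Lemma A.3 twice.

For $\nu=1$, the orthogonal projection onto the $\Lambda$-fixed subspace is a symmetrizer. It sets to zero the pairs that $\Lambda$ rotates. So every $\Gamma\le A$ has a canonicalizer $\kappa_\Gamma$ on single points, with running time $\tilde O(1)$.

For $\nu=n$, put
$$\Lambda^\ell=\{a\in\Lambda:a_1=\dots=a_\ell=0\},$$
so that $\Lambda^0=\Lambda$ and $\Lambda^d=0$. Let $g_\ell$ be the least element of $\Lambda^{\ell-1}\setminus\Lambda^\ell$, or zero if this set is empty. It generates the cyclic group $\Lambda^{\ell-1}/\Lambda^\ell$. Define $\operatorname{Sym}_\Lambda$ by performing the following steps for $\ell=1,\dots,d$, with fresh seeds for each $\ell$ and subroutine errors $\varepsilon/(2dn)$.

1. Apply one realization of $\kappa_{\Lambda^{\ell-1}}$ to every column.
2. Apply $\operatorname{Sort}$.
3. Move the $i$-th column by the group element $ig_\ell$.

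This map is $\mathrm{poly}$-Lipschitz. Its first two steps already make it $\Lambda\times S_n$-invariant.

Let $\hat X$ be $\Lambda$-symmetric, and suppose that all the calls succeed. We show by induction that after stage $\ell$, the columns agree with those of $\hat X$ as a multiset modulo $\Lambda^\ell$.

After steps 1 and 2, the columns in a given $\Lambda^{\ell-1}$-orbit form one run of equal columns. This orbit splits into some number $q$ of $\Lambda^\ell$-orbits, which $g_\ell$ permutes cyclically. By symmetry, $\hat X$ has the same number $s$ of points in each. The run therefore has length $qs$, and step 3 puts exactly $s$ of its columns into each $\Lambda^\ell$-orbit. This completes the induction. At $\ell=d$ we obtain a reordering of $\hat X$.

Lemma A.3 with $\Gamma=A$ now gives $\Psi_A$. All numerical parameters can be chosen as functions of $n$, $d$ and $\varepsilon$ alone.

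For (a), every operation keeps zero rows zero. These rows contribute no nonzero values, colors or positions. Consequently, every subgroup and coset in the run for $A'\times A''$ is the product of the corresponding object for $A'$ with a subgroup of $A''$. The elements $g_\ell$ have the same $A'$-components in both runs. Since $A''$ acts trivially on all intermediate clouds, the outputs coincide.

For (b), consider one iteration of Lemma A.3. The cones containing the points, the order of the values and of the gaps, and all thresholds, minima, clippings and sorts are decided by $O(1)$ rounds of linear comparisons. The remaining steps are discrete or linear. Thus $\kappa$ takes $O(\log n)$ rounds. So does $\operatorname{Sym}$, which treats the columns in parallel. Hence $\Psi_A$ takes $O(\log^2n)$ rounds. ∎

### A.2 Proof of Theorem 4.1

**Tests.** The seed is a sequence of independent uniform numbers $t\in[1/4,1/2]$. The algorithm makes decisions about real data in two ways.

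- A *threshold test* compares a statistic $s$ with $t$. Its *slack* is $|s-t|$.
- A *rounding* replaces each real coordinate $s$ of a matrix by $\lfloor s/\tau+4t\rfloor$, where $\tau=n^{-O(1)}$ is fixed below. The slack is the distance from $s/\tau+4t$ to the integers. We call the result the *cell* of the matrix.

Tests come in batches, and all tests in a batch share one $t$. Every branch of the recursion reads the seed in order, and sibling branches start from the same position.

The margin $\mu$ is the minimum of $1/4$ and all slacks. If a slack is zero, we stop. Comparisons inside search structures serve only to evaluate the quantities defined below, and do not count as tests.

**Clusters.** We cluster lists of $N=O(n)$ points on two kinds of compact manifolds. The first is the set of orthogonal projectors of a given rank on $\mathbb C^j$. The second is $PU(j)$, embedded through its conjugation action on Hermitian matrices. Both carry the Frobenius metric, which on $PU(j)$ is bi-invariant. Fix a constant $r_0>0$ such that nearest-point projection onto each manifold is smooth within distance $2r_0$.

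**Lemma A.4.** *Using threshold tests, in time $\tilde O(n)$ one can find a scale $r\in[n^{-O(1)},r_0]$ and a nonempty family of disjoint sublists, called clusters, with the following properties. Each cluster has a center on the manifold within $2r$ of all its members. Distinct centers are more than $97r$ apart.*

*Proof.* For a nonempty sublist $S$, let $\operatorname{rad}(S)$ be the largest distance from its mean to a member. Let $\operatorname{iso}(S)$ be the smallest distance from its mean to a nonmember, or $\infty$ if there is none. At scale $r$, accept $S$ if the score
$$\max\big(0,\ \min(1-\operatorname{rad}(S)/r,\ \operatorname{iso}(S)/r-100)\big)$$
exceeds $t$. Try the scales $r_i=10^{-4i}r_0$ in order, and stop at the first one at which some sublist is accepted. The clusters are the accepted sublists, and the centers are the projections of their means onto the manifold.

A sublist with positive score consists exactly of the points within $2r$ of any one of its members. So such sublists are disjoint. A center is within $r$ of its mean, which gives the stated distances.

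To find all sublists with positive score, use a grid whose boxes have diameter $r$. Take one point in each occupied box and score its $2r$-ball. The isolation may be capped at $101r$, so each box is scanned $O(1)$ times. All other sublists have slack at least $1/4$ and do not affect the margin.

It remains to bound the number of scales. If nothing is accepted at scale $r$, then every point has another point at distance in $(r/8,102r]$. Otherwise, its $r/8$-ball would have score at least $3/4$. Suppose that the scales $r_0,\dots,r_{I-1}$ all fail. By downward induction on $i$, the ball of radius $103r_i$ around any point contains at least $2^{I-i}$ points, since for $i<I$ it contains two disjoint balls of the next size centered at points. Hence $I\le\log_2N$. ∎

**Neighbors.** Consider a set of at least two centers, with minimum distance $\delta$. Call distinct centers $y,y'$ *neighbors* if $\|y-y'\|/\delta-1<t$. Closest pairs are always neighbors.

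By packing, each center has fewer than $D_0=O(1)$ other centers within distance $2\delta$. More distant pairs do not affect the margin. So a closest-pair computation followed by a grid search finds all neighbors and relevant slacks in time $\tilde O(n)$.

Choose a constant $\delta_0>0$ that is sufficiently small in terms of $d$ and $D_0$. Then choose a constant $C_0$ so that any set of more than $C_0$ points on one of our manifolds has $\delta<\delta_0$.

We need one inequality. For projectors $P,Q$ of equal rank with $\|P-Q\|\le1$,
$$\|P-Q\|\le2\|(I-Q)PQ\|. \tag{3}$$
Indeed, in terms of the principal angles $\phi_i$, we have $\|P-Q\|^2=2\sum\sin^2\phi_i$ and $\|(I-Q)PQ\|^2=\sum\sin^2\phi_i\cos^2\phi_i$. The hypothesis gives $\cos^2\phi_i\ge1/2$.

**Lemma A.5.** *Let $Z$ be isotropic in $\mathbb C^j$, where $2\le j\le d$. The following procedure returns, in time $\tilde O(n)$, a nonempty list of $O(1)$ proper nonzero subspaces.*

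*Proof.*

**Phase 1: building frames.** A *$k$-frame* is a $j\times k$ matrix with orthonormal columns. Start with the $1$-frames $z_i/\|z_i\|$ for which $\sqrt n\|z_i\|>t$. Isotropy guarantees that there is at least one.

Given a list of $k$-frames $f$ with $k<j$, cluster the projectors $ff^*$. If there are at most $C_0$ centers, return them. Otherwise compute their neighbors. For each clustered frame $f$ and each neighbor $P$ of its center, form the matrix $(I-ff^*)Pf$. By (3), its norm is at least $(\delta-2r)/2\ge\delta/3$.

Each column $v$ of this matrix with $3j\|v\|/\delta>t$ gives a $(k+1)$-frame $(f,v/\|v\|)$. The new list is nonempty and is longer by at most a constant factor. So unless we return earlier, we reach $O(n)$ unitary matrices. Cluster their images in $PU(j)$, and let $\mathcal F$ be the set of centers. Its elements are at least $n^{-O(1)}$ apart.

**Phase 2: pruning frames.** Repeat the following steps. Whenever a step produces labels that are not all equal, prune $\mathcal F$ and go back to step 1.

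1. If $|\mathcal F|\le C_0$, return the lines spanned by the first columns of the frames.
2. Compute the minimum distance $\delta$ and the neighbors in $\mathcal F$. Label $f$ by the set of cells of $f^{-1}f'$, where $f'$ ranges over its neighbors.
3. The common label is nonempty. Let $h$ be the point of $PU(j)$ nearest to the midpoint of its least cell. Every $f$ has a neighbor $f^+$ with
$$\|f^+-fh\|=O(\tau). \tag{4}$$
For small $\tau$ we have $\delta/2\le\|h-1\|\le2\delta$. So $h$ is represented by $e^{iK}$, where $K$ is traceless Hermitian and $\|K\|=\Theta(\delta)$. The largest gap in the spectrum of $K$ is $\Omega(\delta)$. Let $Q$ be the spectral projector above this gap, taking the first such gap in case of a tie. Then $0\ne Q\ne I$, and $Q$ commutes with $h$.
4. Cluster the projectors $fQf^*$, obtaining a scale $r$. Label $f$ by whether its projector lies in a cluster. If the labels agree, all projectors are clustered. In that case, return the centers if there are at most $C_0$ of them.
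5. Compute the neighbors among these centers. Let $V_f$ be the set of matrices $f^*Pf$, where $P$ is the center of the cluster of $fQf^*$ or a neighbor of that center. Label $f$ by the set of cells of $V_f$.

We claim that the labels in step 5 cannot all agree if $\tau$ is small enough. Suppose that they do, and choose $f$ with $|V_f|\ge2$. The set $V_f$ has at most $D_0$ elements. They are more than $97r$ apart, and all lie within $2\delta_0$ of $Q$.

By (4), the projectors of $f$ and $f^+$ are $O(\tau)$-close, so they lie in the same cluster. Therefore $V_{f^+}$ is $O(\tau)$-close to $h^{-1}V_fh$. It is also $O(\tau)$-close to $V_f$, because the labels agree. Since $V_f$ is separated, conjugation by $h$ permutes $V_f$ up to error $O(\tau)$. Thus each $P\in V_f$ satisfies
$$\|h^{-q}Ph^q-P\|=O(\tau)\quad\text{for some }1\le q\le D_0.$$

Work in an eigenbasis of $K$, with eigenvalues $\phi_a$. The $(a,b)$ entry of this difference is $(e^{iq(\phi_b-\phi_a)}-1)P_{ab}$. If $\phi_a$ and $\phi_b$ lie on opposite sides of the chosen gap, then $q|\phi_b-\phi_a|$ is $\Omega(\delta)$. It is also at most $1$, by the choice of $\delta_0$. It follows that $\|(I-Q)PQ\|=O(\tau/\delta)$.

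By (3), every $P\in V_f$ is within $O(\tau/\delta)$ of $Q$. The lower bounds $r,\delta\ge n^{-O(1)}$ come from Lemma A.4 and do not depend on $\tau$. So a suitable $\tau=n^{-O(1)}$ puts two elements of $V_f$ at distance less than $r$. This contradiction proves the claim.

Every pass therefore either returns or at least halves $\mathcal F$, and there are $O(\log n)$ passes. ∎

*Proof of Theorem 4.1.* The projection of an isotropic cloud onto a subspace is isotropic in that subspace. So we may apply our procedures inside a subspace, using any orthonormal basis.

**Lines and planes.** If $k\le2$, take $U=\mathbb R^k$. Otherwise, regard $Z$ as a complex cloud and apply Lemma A.5 recursively to the returned subspaces, until we have $O(1)$ complex lines.

For the projector $P$ of such a line, $\operatorname{Re}P$ is positive semidefinite, has trace $1$, and has rank at most $2$. Test twice each of its eigenvalues against $t$, and let $U$ be the sum of the eigenspaces that pass. Then $U$ is a real line or plane, and the corresponding spectral gap is at least $1/8$.

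Recurse on $U^\perp$. This gives $O(1)$ ordered orthogonal decompositions of $\mathbb R^k$ into lines and planes.

**Bases.** For each line, branch over its two unit vectors. For each plane, branch over its two orientations and identify it with $\mathbb C$. Normalize the projected points with $\sqrt n|z_i|>t$ to obtain unit numbers $u_1,\dots,u_N$, where $1\le N\le n$. Put $p_m=\sum_iu_i^m$. Since the Fejér kernel is nonnegative,
$$\sum_{|m|<2N}\Big(1-\frac{|m|}{2N}\Big)|p_m|^2\ge2N^2.$$
The term $m=0$ equals $N^2$, and the other weights sum to $2N-1$. Hence $|p_m|\ge1$ for some $1\le m<2N$. These power sums are coefficients of $\sum_i(1-u_ix)^{-1}$, so fast polynomial arithmetic computes them in time $\tilde O(n)$.

Take the least $m\ge1$ with $|p_m|>t$. The bases $(v,iv)$ with $v^{4m}=(p_m/|p_m|)^4$ form a single orbit of $\mathbb Z_{4m}$, and $4\le4m\le8n$. Using the chosen bases as rows gives a chart. There are $O(1)$ charts, and both determinants occur. The total time is $\tilde O(n)$.

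**Property (a).** Every statistic and label is invariant under a common orthogonal or unitary change of coordinates. So are $h$ and $Q$. All other constructions are equivariant, and none uses the order of the points. In particular, the bases chosen for subspaces do not matter.

**Property (b).** Fix the seed and the outcomes of the tests. Then $h$ and $Q$ are constant, and only a subset of $\mathcal F$ is handed from one pass of Phase 2 to the next. Every statistic and every output is therefore obtained from $Z$ by $O(1)$ layers of the following operations:

- sums, products, means, norms, minima and maxima;
- division by quantities that are at least $n^{-O(1)}$;
- projection onto a manifold from distance at most $r_0$;
- Hermitian eigenvalues, and spectral projection across a constant gap;
- powers and local roots of unit complex numbers, of order $O(n)$.

Nearby subspaces can be given nearby bases. So all statistics and outputs have Lipschitz constants at most some $L=n^{O(1)}$.

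If $\|Z-Z'\|<\mu(Z)/L$, induction over the batches shows that no test changes its outcome. The charts and margins then move by at most $L\|Z-Z'\|$. The same holds with $Z$ and $Z'$ exchanged. In the remaining case, both margins are at most $L\|Z-Z'\|$. Hence $\mu$ is $L$-Lipschitz everywhere.

**Property (c).** There are $O(1)$ branches, each with $\tilde O(1)$ batches. Along a branch, the statistics of a batch are determined before its number $t$ is read. At most $n^{O(1)}$ of them can have slack below $1/4$, and each has slack below $\eta$ with probability at most $8\eta$. A union bound gives (c), after increasing $L$. ∎
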